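\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Kt}{\widetilde{K}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\textsf{On the Comparison of Random Binning and Random Fourier Features: A Proof by the Trace}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel of P\'olya type can be approximated by random Fourier features or by random binning features. Chen, Cheng, and Liu (2016) determined the mean squared errors of both approximations and concluded that, for equal sample sizes, binning is the more accurate. Their proof computes the variance of each matrix entry under each map.

We show that none of these variances is needed for the comparison. On $n$ data points, one binning sample is a zero-one matrix, so its Frobenius norm is at most $n$. One Fourier sample is positive semi-definite of rank at most one, so its Frobenius norm is its trace, which has mean $n$. Thus binning is at least as accurate as every unbiased scalar feature map. The slack in the two bounds gives the exact error formulas, and these give the elementwise comparison. A short proof of P\'olya's characterization makes the argument self-contained.
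\end{abstract}

\section{Introduction}
By a \emph{kernel} we mean a continuous function $k:\real^d\to\mathbb{C}$ with $k(0)=1$ whose matrices $K=[k(x_i-x_j)]_{i,j=1}^n$ are all positive semi-definite. Two classical results express kernels as expectations. According to Bochner's theorem, kernels are the characteristic functions
\begin{equation}\label{eqn:bochner}
k(r)=E[e^{\im w\cdot r}]
\end{equation}
of random vectors $w$. P\'olya's criterion~\cite{Polya,Durrett} concerns the even functions on $\real$ that decrease convexly from $1$ to $0$ on $[0,\infty)$. They have the form
\begin{equation}\label{eqn:polya}
k(r)=E\left[\left(1-|r|/X\right)_+\right],\qquad 0<X<\infty,
\end{equation}
where $a_+=\max\{0,a\}$.

Sampling the frequency $w$ leads to the random Fourier map of Rahimi and Recht~\cite{RR}, in a complex and a real version. Sampling the width $X$ leads to their random binning map. In each case one sample yields a random matrix $\Kt$ with mean $K$. Let $\err$ be the expected squared Frobenius error of the average of $D$ independent samples. The main result of Chen, Cheng, and Liu~\cite[Theorems 7 and 8, Section 4.3]{CCL} is that
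\begin{equation}\label{eqn:main}
D\,\err+\|K\|_F^2=
\begin{cases}
\sum_{i,j}K_{ij} & \text{for the binning map},\\[2pt]
n^2 & \text{for the complex Fourier map},\\[2pt]
n^2+\frac12\sum_{i,j}k(2(x_i-x_j)) & \text{for the real Fourier map},
\end{cases}
\end{equation}
and that binning, whenever it applies, has the smallest error of the three, both in total and in each entry.

The proof in~\cite{CCL} finds three entrywise variances, sums them, and compares the sums. For the real map, this involves integrating a product of four cosines over the phase and the frequency. The shortest derivation of that variance known to us is the earlier one of Sutherland and Schneider~\cite[Section 2.1]{SS}. They split the estimator into two cosines and evaluate the covariances by further trigonometry. They also give the integrated squared error, which contains the last line of~\eqref{eqn:main}.

We work with the whole matrix instead. The comparison then becomes the single line
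\begin{equation}\label{eqn:line}
E\|\Kt_{\rm binning}\|_F^2\;\le\; n^2\;=\;\big(E\|\Kt_{\rm Fourier}\|_F\big)^2\;\le\; E\|\Kt_{\rm Fourier}\|_F^2 .
\end{equation}
The first step holds because the entries are $0$ or $1$. The second holds because the norm of a matrix $vv^*$ is its trace. The third says that a variance is nonnegative. The two Fourier maps are treated together, and their formulas matter only for unbiasedness. The exact values in~\eqref{eqn:main} need no further integration either, since they follow from a second use of unbiasedness.

The tools have appeared elsewhere. Tropp~\cite[Section 6.5]{Tropp} treats a random feature as a rank-one estimator of $K$ in order to bound the spectral error. Frobenius errors of sampled rank-one terms are familiar from randomized matrix multiplication~\cite{DKM}. A recent preprint~\cite{Attn} bounds the error of unbiased features for attention from below by the inequality $\|A\|_*\le\sqrt{\operatorname{rank}A}\,\|A\|_F$, and the right half of~\eqref{eqn:line} is a rank-one instance of that idea. What is new here, to our knowledge, is its use to prove the comparison and the formulas~\eqref{eqn:main}.

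Section~\ref{sec:polya} proves P\'olya's characterization~\cite[Corollary 2]{CCL}, which ensures that both kinds of maps exist. Section~\ref{sec:maps} proves the main result, and Section~\ref{sec:conclude} concludes. No result of~\cite{CCL} is assumed.

\section{P\'olya's Characterization}\label{sec:polya}
We use two textbook facts about a convex function on an open interval. It is the supremum of its supporting lines; and it is an indefinite integral of its right derivative, which is nondecreasing and right continuous.

\begin{theorem}\label{thm:polya}
For $k:\real\to\real$, the following are equivalent.
\begin{enumerate}
\item[(a)] $k$ is continuous, even, and convex on $[0,\infty)$, with $k(0)=1$ and $k(\infty)=0$.
\item[(b)] $k$ has the form~\eqref{eqn:polya} for some random variable $X$ with values in $(0,\infty)$.
\end{enumerate}
Every such $k$ also has the form~\eqref{eqn:bochner} and is a kernel.
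\end{theorem}

\begin{proof}
Each triangle $r\mapsto(1-|r|/x)_+$ satisfies (a). Taking an expectation preserves these properties, by linearity and bounded convergence. Hence (b) implies (a).

Assume (a) and put $G(t)=t\,k(1/t)$ for $t>0$. On $(0,\infty)$, $k$ is a supremum of lines $\alpha+\beta r$, so $G$ is the supremum of the lines $\alpha t+\beta$ and is convex. Let $H$ be its right derivative. Since $G(0+)=0$,
\[
k(1/t)=\frac1t\int_0^tH(s)\,ds=\int_0^1H(tu)\,du.
\]
Letting $t\to0$ and $t\to\infty$ gives $H(0+)=0$ and $H(\infty)=1$ by monotone convergence. So $H$ is the distribution function of a random variable $Y$ with values in $(0,\infty)$. For $r>0$, the same identity now reads
\[
k(r)=\int_0^1\Pr(rY\le u)\,du=E[(1-rY)_+].
\]
As $k$ is even and $k(0)=1$, this is (b) with $X=1/Y$.

Finally, Plancherel's identity for the indicators of $[0,1]$ and $[r,r+1]$ says that $(1-|r|)_+=E[e^{\im rV}]$, where $V$ has density $(1-\cos v)/(\pi v^2)$. With $V$ independent of $X$, we get~\eqref{eqn:bochner} for $w=V/X$. Then $K$ is the mean of the positive semi-definite matrix $[e^{\im wx_i}e^{-\im wx_j}]$.
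\end{proof}

We call these functions \emph{P\'olya kernels}. Two comments on the proof are in order.

First, the direction from (a) to (b) is quoted in~\cite{CCL} from Durrett~\cite[Theorem 3.3.10]{Durrett}. That proof forms the possibly infinite measure $dk'$, reweights it, and integrates twice. In the reciprocal variable, one derivative already is the required distribution function. For example, $k(r)=e^{-|r|}$ gives $\Pr(X\ge x)=H(1/x)=(1+x)e^{-x}$, which is the gamma law used in~\cite{RR}.

Second, the ingredients are classical. The substitution $t\,k(1/t)$ comes from the theory of Williamson's transform~\cite{Williamson}; see~\cite[Lemma 2.1]{JM}, where it recovers a given law from its transform. The representation $w=V/X$ is a standard sampling device~\cite{Devroye}.

\section{Random Feature Maps}\label{sec:maps}
Fix a kernel $k$ and points $x_1,\dots,x_n\in\real^d$. A random feature map $z$ defines the matrix $\Kt_{ij}=\langle z(x_i),z(x_j)\rangle$, and it is \emph{unbiased} if $E[\Kt]=K$. We assume $E\|\Kt\|_F^2<\infty$, since otherwise the error is infinite. For an unbiased map, the average of independent copies $\Kt^{(1)},\dots,\Kt^{(D)}$ has mean $K$. Variances of independent terms add, so
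\begin{equation}\label{eqn:err}
\err:=E\bigg\|\frac1D\sum_{l=1}^D\Kt^{(l)}-K\bigg\|_F^2
=\frac1D\Big(E\|\Kt\|_F^2-\|K\|_F^2\Big).
\end{equation}
Unbiased maps are therefore ranked by the mean squared norm of one sample.

\subsection{Random Fourier Map}
Let $w$ satisfy~\eqref{eqn:bochner}. The complex Fourier map is $z(x)=e^{\im w\cdot x}$. When $k$ is real, the real Fourier map is $z(x)=\sqrt2\cos(w\cdot x+b)$, where $b$ is uniform on $(0,2\pi)$ and independent of $w$. Both are \emph{scalar} maps, meaning that $z(x)$ is a single number.

\begin{theorem}\label{thm:fourier}
For every unbiased scalar map,
\[
\err=\frac1D\Big(n^2+\var[T]-\|K\|_F^2\Big),
\qquad\text{where } T=\tr\Kt.
\]
Both Fourier maps are unbiased. The complex map has $\var[T]=0$, and the real map has $\var[T]=\frac12\sum_{i,j}k(2(x_i-x_j))$.
\end{theorem}

\begin{proof}
For a scalar map, $\Kt=vv^*$ with $v_i=z(x_i)$, so $\|\Kt\|_F=\|v\|^2=T$. Since $E[T]=\tr K=n$, we have $E\|\Kt\|_F^2=n^2+\var[T]$. Now apply~\eqref{eqn:err}.

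The complex map is unbiased by~\eqref{eqn:bochner}, and it has $T=n$. For the real map,
\[
z(x)z(x')=\cos(w\cdot(x-x'))+\tfrac1{\sqrt2}\,\hat z(x+x'),
\qquad \hat z(y):=\sqrt2\cos(w\cdot y+2b).
\]
Because $2b$ is uniform modulo $2\pi$, the function $\hat z$ is again a real Fourier map. It has mean zero, so $E[z(x)z(x')]=k(x-x')$ for all $x,x'$. Setting $x=x'=x_i$ in the display and summing gives $T-n=\frac1{\sqrt2}\sum_i\hat z(2x_i)$. By the unbiasedness just proved, applied to $\hat z$, the mean square of this sum is $\frac12\sum_{i,j}k(2x_i-2x_j)$.
\end{proof}

\subsection{Random Binning Map}
Let $k$ be a P\'olya kernel, with $X$ as in Theorem~\ref{thm:polya}, and let $U$ be uniform on $(0,1)$ and independent of $X$. The \emph{bin} of $x\in\real$ is the integer $\lfloor x/X+U\rfloor$. This describes a grid of spacing $X$ with a uniform offset. For a tensor product $k(r)=k_1(r_1)\cdots k_d(r_d)$ of P\'olya kernels, each coordinate is binned independently, and the bins are indexed by $\mathbb{Z}^d$. The feature $z(x)$ is the unit coordinate vector of the bin of $x$. Thus $\Kt_{ij}$ is $1$ if $x_i$ and $x_j$ share a bin, and $0$ otherwise.

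\begin{theorem}\label{thm:binning}
The binning map is unbiased, and
\[
\err=\frac1D\bigg(\sum_{i,j}K_{ij}-\|K\|_F^2\bigg).
\]
\end{theorem}

\begin{proof}
Two reals $x\le x'$ share a bin exactly when the fractional part of $x/X+U$ is less than $1-(x'-x)/X$. Given $X$, this fractional part is uniform, so by~\eqref{eqn:polya} the event has probability $k(x-x')$. These probabilities multiply over the coordinates, whence $E[\Kt]=K$. The squared norm of a zero-one matrix is the sum of its entries, so $E\|\Kt\|_F^2=\sum_{i,j}K_{ij}$. Now apply~\eqref{eqn:err}.
\end{proof}

This short step is essentially the one in~\cite{RR,CCL}.

\subsection{Discussions}
A tensor product of P\'olya kernels admits all three maps, since Theorem~\ref{thm:polya} supplies a frequency $w$ with independent coordinates. We can now compare them.

\begin{corollary}\label{cor:compare}
Let $k$ be a tensor product of P\'olya kernels. For any data, any $D$, and any unbiased scalar map,
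\[
\err_{\rm binning}\;\le\;\err_{\rm complex\ Fourier}\;\le\;\err_{\rm scalar}.
\]
The first inequality is strict unless all data points coincide, and the second is strict for the real Fourier map. Moreover, in an entry with $x_i-x_j=r$, the mean squared errors of the binning, complex Fourier, and real Fourier maps are, respectively,
\begin{equation}\label{eqn:entry}
\frac{k(r)-k(r)^2}{D}\;\le\;\frac{1-k(r)^2}{D}\;\le\;\frac{1+\frac12k(2r)-k(r)^2}{D}.
\end{equation}
\end{corollary}

\begin{proof}
The three values of $E\|\Kt\|_F^2$ are $\sum_{i,j}K_{ij}\le n^2\le n^2+\var[T]$. By~\eqref{eqn:polya}, we have $0\le k(r)<1$ for $r\ne0$. This gives the first strictness claim. It also gives $\var[T]\ge n/2$ for the real map, and the inequalities in~\eqref{eqn:entry}.

For the values in~\eqref{eqn:entry}, Theorems~\ref{thm:fourier} and~\ref{thm:binning} with $n=1$ give the diagonal errors $0$, $0$, and $1/(2D)$. For an off-diagonal entry, apply them to the two points $x_i,x_j$, subtract the two diagonal errors, and halve.
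\end{proof}

The proof shows what the advantage of binning rests on. Any unbiased estimator with entries of modulus at most $1$ can stand on the left of~\eqref{eqn:line}, and any unbiased scalar map can stand on the right. In particular, no unbiased importance sampling of independent frequencies lets either Fourier map reach the Frobenius error of binning. As in~\cite{CCL}, the comparison is at equal sample sizes, not at equal feature dimensions. A binning sample stores one nonzero per point, but its matrix may have rank as large as $n$.

One common Fourier variant is not scalar, namely $z(x)=(\cos(w\cdot x),\sin(w\cdot x))$. Its estimator $\cos(w\cdot r)$ has second moment $\frac12(1+k(2r))$, by the double-angle formula~\cite{SS}. Binning is at least as accurate here too, in every entry. If $0$ and $2r$ lie in different bins, then so do $0$ and $r$, or $r$ and $2r$; this is Charikar's triangle inequality for hashing~\cite{Charikar}. Hence $1-k(2r)\le2(1-k(r))$, that is, $k(r)\le\frac12(1+k(2r))$.

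\section{Summary of Contributions and Conclusion}\label{sec:conclude}
We have reproved the main result of~\cite{CCL} in every dimension, including unbiasedness, the three exact errors, and the total and elementwise comparisons. The earlier proofs were not long, and the gain lies in the steps that disappear.

First, the comparison no longer passes through entrywise variances. Once the maps are known to be unbiased, it is the line~\eqref{eqn:line}, and it extends from the two Fourier maps to all scalar maps (Corollary~\ref{cor:compare}).

Second, the trigonometric moment calculations of~\cite{CCL,SS} are not needed for the exact errors. The excess error of a scalar map comes from the variance of its trace. For the real Fourier map, the centered trace is a sum of Fourier features at the doubled points, which accounts for the term $k(2(x_i-x_j))$ (Theorem~\ref{thm:fourier}).

Third, P\'olya's representation is proved along the way, with one derivative and no auxiliary measure (Theorem~\ref{thm:polya}). Since it supplies both sampling laws, the comparison does not rely on Bochner's theorem or on L\'evy's continuity theorem.

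\end{document}
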